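\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{\bfseries Separating long range dependence from arbitrary finite-rank trends in discretely observed Gaussian functional time series in manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trends and structural breaks imitate long range dependence (LRD). In a single time series the two cannot be separated unless the trend is restricted in time. We show that in manifolds a restriction in space is enough, and we determine its price. An isotropic Gaussian functional time series, with polynomially decaying spatial spectrum and spectral regularity $\beta\ge1$ at frequency zero, is observed with noise at $T$ times and $M$ random locations. Its mean is a sum of $r$ unknown spatial patterns with arbitrary time courses and amplitudes. The memory exponent of a Laplace--Beltrami eigenspace of dimension $p$ cannot be estimated uniformly consistently if $r\ge p$. If $r<p\le cT^{\beta/(\beta+1)}$, and there are enough locations (order $\sqrt T$ for a fixed eigenspace), its minimax rate is, up to constants,
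\[
\left[\frac{(r+1)^2}{pT}\,\frac{\log^4(ep/(p-r))}{\log^4(e+r)}\right]^{\beta/(2\beta+1)}.
\]
For testing short memory against LRD at all spatial scales, we obtain the detection boundary in $(T,M,r)$ up to a power of $\log(e+r)$, for $r\le cM$ and a range of $M$ that contains all large $M\le T$.
\end{abstract}

\subsection*{Highlights}
\begin{itemize}
\item Research highlight 1. For isotropic Gaussian data, LRD can be told apart from finite-rank trends on which nothing is assumed in time. The trends are never estimated.
\item Research highlight 2. Within an eigenspace of dimension $p\ge2r$, and under the conditions above, $r$ unknown patterns divide the effective sample size by a factor of order $r^2/\log^4r$. Known patterns would cost only a constant factor.
\end{itemize}

\section{Introduction}

LRD in functional time series was studied through the long-run covariance operator in \cite{LRS}, and through the spectral density operator in \cite{RM22}. On a compact two-point homogeneous space, isotropy attaches one memory exponent $\alpha(n)$ to each eigenspace of the Laplace--Beltrami operator \cite{ORM}. Ruiz-Medina and Crujeiras proposed a spectral test for LRD in this model \cite{RMC24}. In \cite{RMC25}, which is our starting point, they extended it to data recorded with noise at finitely many uniformly distributed locations. They name air pollution monitoring as the intended application.

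Both tests assume that the mean is zero, while the regression model of \cite{ORM2} assumes known regressors. Monitoring data contain emission trends, irregular seasonal cycles, regulatory changes and drifting instruments. These put energy at the low frequencies where memory is measured. This is a classical objection to empirical findings of LRD \cite{BGW,DI}. Procedures that answer it exist for scalar series \cite{Kunsch,BHKS,Qu,MP}, vector series \cite{SLB} and functional series \cite{BKM}. They restrict the behaviour of the trend in time, for instance to monotone functions, smooth functions or occasional level shifts. For a single series some such restriction is unavoidable, since an unrestricted trend may itself be a path of a long memory process.

This paper removes every restriction in time. We add to the observation model of \cite{RMC25} a mean
\begin{equation}\label{trend}
\mu_t(x)=\sum_{l=1}^{r}v_l(t)\,u_l(x),
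\end{equation}
where the sequences $v_l$ and the continuous patterns $u_l$ are unknown and arbitrary. A common break uses one term of (\ref{trend}). So does a fixed pattern with any time course, and so does a faulty sensor. In panel data analysis such terms are called interactive fixed effects \cite{Bai}. Weak effects of this kind are known to make inference on regression coefficients harder \cite{AWZ}.

We prove two results for Gaussian series, under the assumptions of Section \ref{sec:model}. Theorem \ref{th1} concerns one eigenspace, of dimension $p$. It shows that the memory is lost when $r\ge p$. For every $r<p$ it gives the minimax rate up to constants, provided $p$ is not too large relative to $T$ and the network is large enough. For $p=1$ and $r=0$ this is the rate $T^{-\beta/(2\beta+1)}$ of Giraitis, Robinson and Samarov \cite{GRS}. Theorem \ref{th2} concerns the global hypotheses of \cite{RMC25}. For networks that are not too dense, and $r\le cM$, it gives the detection boundary up to a power of $\log(e+r)$. To our knowledge, these are the first minimax results on LRD under trends that are unrestricted in time.

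The core of both problems is to find the noise level of a Gaussian matrix to which an arbitrary matrix of rank $r$ has been added. Estimators for this purpose are analysed, for fixed rank, in \cite{GD,PLY}. The closest minimax results that we know concern vectors with sparse contamination \cite{CJ,CCNT}, and above all the one-sided contamination model of \cite{CDRV}, where Chebyshev polynomials also give logarithmic gains. Here the contaminated directions are not coordinates, and other arguments are needed.

Our lower bounds combine moment matching \cite{LNS}, second moment computations for rank-one spikes \cite{OMH,PWBM} and the spectral perturbation of \cite{GRS}. The new step exchanges rank-one terms for Gaussian noise one at a time. Our sharp upper bound adds imaginary noise to the data, a device from measurement error models \cite{SC}. The new step is a concentration inequality for the resulting non-Hermitian matrices that is uniform in the signal.

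Section \ref{sec:method} introduces the model and the spectral statistics. Section \ref{sec:matrix} states three results on Gaussian matrices. The procedures and the main theorems are in Section \ref{sec:main}, and Section \ref{sec:final} concludes. Auxiliary lemmas are collected in Appendix \ref{appA}, and the proofs in Appendix \ref{appB}.

\section{Methodological approach}\label{sec:method}

Let $\mathbb M_d$ be a connected compact two-point homogeneous space of dimension $d$, with normalized measure $\nu$. Let $\mathcal H_n$, $n\ge0$, be the eigenspaces of its Laplace--Beltrami operator, with real orthonormal bases $S_{n,j}$, $j=1,\dots,\Gamma(n,d)$. We only use the standard facts (see \cite{Gine} for the first)
\begin{equation}\label{geom}
\sum_jS_{n,j}(x)^2=\Gamma(n,d)\asymp(1+n)^{d-1},\qquad k_N:=\sum_{n\le N}\Gamma(n,d)\asymp(1+N)^d.
\end{equation}

The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. Eigenvalues $e_j(\cdot)$ and singular values $s_j(\cdot)$ are listed in decreasing order, and $\preceq$ is the order of quadratic forms. The covariance of a random matrix is that of the vector of its entries. In a covariance $A\otimes R$, the factor $A$ acts on the row index. A standard Gaussian matrix has independent $N(0,1)$ entries.

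\subsection{Observation model and assumptions}\label{sec:model}

We observe the locations $Z_1,\dots,Z_M$ and the $M\times T$ matrix $Y$ with entries
\begin{equation}\label{model}
Y_t(Z_i)=\mu_t(Z_i)+X_t(Z_i)+\varepsilon_{i,t},\qquad i=1,\dots,M,\quad t=0,\dots,T-1,
\end{equation}
where $T\ge2$. Fix $a>2$, $\beta\ge1$, $K\ge2$ and $\sigma>0$, and put $\lambda_n=(1+n)^{-ad}$. The following conditions are assumed throughout.
\begin{itemize}
\item[(i)] $X_t=\sum_{n,j}X_{nj}(t)S_{n,j}$, where the $X_{nj}$ are independent centred stationary Gaussian series with spectral densities
\[
f_n(\omega)=g_n(\omega)|\omega|^{-\alpha(n)},\qquad 0\le\alpha(n)\le1/2 .
\]
\item[(ii)] For all $n$ and $|\omega|\le\pi$,
\[
K^{-1}\lambda_n\le g_n(\omega)\le K\lambda_n,\qquad|\log g_n(\omega)-\log g_n(0)|\le K|\omega|^\beta .
\]
\item[(iii)] The $\varepsilon_{i,t}$ are $N(0,\sigma^2)$ and the $Z_i$ have law $\nu$. They are independent of each other and of $X$.
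\item[(iv)] The mean has the form (\ref{trend}), for a given integer $r\ge0$.
\end{itemize}
Writing $a=1+2s/d$, the requirement $a>2$ corresponds to the Sobolev condition $s>d/2$ of \cite{RMC25}. Here $\beta$ is a regularity index, not a bandwidth exponent.

Probabilities $\PP$ are conditional on the locations. Suprema are taken, for given locations, over all spectra and trends that satisfy (i), (ii) and (iv). For distinct locations, the sampled trend is therefore an arbitrary $M\times T$ matrix of rank at most $r$. Random trends independent of $(X,\varepsilon)$ are covered by conditioning. Procedures may be randomized.

An error probability $\eta\in(0,1/2)$ is fixed. The letters $c,C$, and the constants in $\asymp$, are positive and depend only on $\mathbb M_d,a,\beta,K,\sigma$ and $\eta$.

\subsection{Formulation of the inference problems}

The first problem is to estimate $\alpha(n)$ for a given $n$. The second is to test
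\begin{equation}\label{hyp}
H_0:\ \alpha(n)=0\ \text{ for all }n,\qquad\text{against}\qquad H_1:\ \alpha(n)\ge\alpha_0\ \text{ for all }n .
\end{equation}
The trend is present under both hypotheses. The total error of a test is the sum of the suprema of its two error probabilities. We write $\mathcal E(\alpha_0)$ for the infimum of the total error over all tests of (\ref{hyp}).

\subsection{Spatial design and frequency bands}\label{sec:bands}

Let $B_n=(S_{n,j}(Z_i))_{i,j}$, and let $B^{(N)}=(B_0,\dots,B_N)$ be the $M\times k_N$ design matrix of the series least squares fit.

Given a bandwidth $\omega_0\le1/4$, put
\[
\delta=\omega_0^\beta,\qquad m=\lfloor T\omega_0/(18\pi)\rfloor,\qquad I_b=[(2b-1)\omega_0,\,2b\omega_0],\quad b=1,2,3 .
\]
For each $b$, choose $m$ integers $l\in3\mathbb Z$ with $2\pi l/T$ in the middle third of $I_b$. Let $\Phi_b$ be the $T\times m$ matrix with columns
\[
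\phi_l(t)=\frac4{\sqrt{3T}}\sin^2(\pi t/T)\cos(2\pi lt/T).
\]
These columns are orthonormal, because $\phi_l$ involves only the Fourier cosines of orders $l-1$, $l$ and $l+1$.

Let $\widehat\Phi_b(\omega)$ be the vector of the transforms $\widehat\phi_l(\omega)=\sum_t\phi_l(t)e^{-i\omega t}$. Let $H_b$ be the image of the matrix measure $\re(\widehat\Phi_b\widehat\Phi_b^*)\,d\omega$ on $[-\pi,\pi]$ under the map that sends $\omega$ to the point of $I_b$ nearest to $|\omega|$. Thus $H_b$ is a known positive semidefinite measure on $I_b$, with total mass $2\pi$ times the identity.

\section{Theoretical results for low-rank perturbations of Gaussian matrices}\label{sec:matrix}

Let $G$ be a standard Gaussian $p\times T$ matrix. Let $W$ be an independent centred Gaussian matrix with covariance $A\otimes R$, where $A,R\succeq0$. We say that $W$ \emph{can be hidden at rank $r$} if there are random matrices $L_0,L_1$ of rank at most $r$, independent of $(G,W)$, such that the laws of
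\[
G+L_0\qquad\text{and}\qquad G+W+L_1
\]
are at total variation distance at most $\eta$. The first result shows that a perturbation of full rank can be hidden even when its size is almost linear in $r$.

\begin{proposition}\label{pr1}
There is $c=c(\eta)$ such that, in all dimensions, $W$ can be hidden at rank $r$ whenever
\[
\|A\|_F\,\|R\|_F\le c\,\frac{r+1}{\log^2(e+r)} .
\]
\end{proposition}

More can be hidden when $r$ is close to $p$.

\begin{proposition}\label{pr2}
There are $c=c(\eta)$ and $C=C(\eta)\ge3$ with the following property. Let $A$ be the $p\times p$ identity, let $1\le q\le p/C$, and put $\vartheta=\log^2(p/q)/\log^2p$. If $\|R\|_F\le c\vartheta\sqrt p$ and $\|R\|\le c\vartheta$, then $W$ can be hidden at rank $p-q$.
\end{proposition}

Both proofs reduce the comparison to a sequence of rank-one problems (see Appendices \ref{pfpr1} and \ref{pfpr2}).

For the opposite direction, let $\sinc y=\sin(y)/y$. For an integer $J\ge1$ and a real $D\ge1$, consider the entire function
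\begin{equation}\label{psi}
\psi(x)=\sinc^{2J}\big(D\sqrt x/J\big)\,e^{-Dx^2}.
\end{equation}
On $[0,\infty)$ it is nonnegative and peaks at the origin. For a real $p\times m$ matrix $V$, draw an independent standard Gaussian matrix $G'$ and put
\begin{equation}\label{Psi}
\widehat\Psi(V)=\re\tr\psi\left(\frac{(V+iG')(V+iG')^\top}{\sqrt{pm}}\right).
\end{equation}
The transpose is taken without conjugation. This statistic counts the small singular values of a signal observed in noise.

\begin{proposition}\label{pr3}
There is an absolute constant $C_0$ with the following property. Let $p\le m$, let $L$ be any real $p\times m$ matrix, and let $G$ be standard Gaussian. Then, for all $u\ge0$,
\[
\PP\left(\left|\widehat\Psi(L+G)-\tr\psi\Big(\frac{LL^\top}{\sqrt{pm}}\Big)\right|>u\,e^{C_0D}\right)\le e^{-p}+3e^{-u^2}.
\]
\end{proposition}

The scale $e^{C_0D}$ of the error does not depend on $p$, $m$ or $L$. The proof uses the circular symmetry of $G+iG'$ and a resolvent bound (see Appendix \ref{pfpr3}).

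\section{Minimax analysis of LRD under arbitrary trends}\label{sec:main}

\subsection{The memory of a given spatial scale}\label{sec:scale}

Fix $n$ and write $p=\Gamma(n,d)$. For $r<p$, put
\begin{equation}\label{rate1}
q=p-r,\qquad\chi=(r+1)\frac{\log^2(ep/q)}{\log^2(e+r)},\qquad\Delta_n=\left(\frac{\chi^2}{pT}\right)^{\beta/(2\beta+1)}.
\end{equation}
Note that $c\le\chi\le Cp$.

By isotropy, all directions of $\mathcal H_n$ have the same spectral density, and at least $q$ orthogonal directions are free of trend. The estimator looks for the lowest power law that the data reach in $q$ directions. It uses a small constant $c_1$ and large constants $K_1$ and $r_0$, fixed in the proof. Call $(p,r)$ \emph{coarse} if $p\le2r_0$ or $q<p^{9/10}$, and \emph{fine} otherwise. In the fine case, first replace $r$ by $\max(r,r_0)$. This enlarges the model and changes $\chi$ by a bounded factor.
\begin{enumerate}
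\item Take the largest $N$ with $k_N\le M/(16\log M)$. Regress each column of $Y$ on $B^{(N)}$. Let $U$ be the $p\times T$ matrix of the fitted coefficients of degree $n$.
\item Take $\omega_0=c_1\Delta_n^{1/\beta}$. For $\theta=(v,\alpha)\in\delta\mathbb Z^2$ and $b=1,2$, put
\[
f_\theta(\omega)=e^v\Big(\frac{2\omega}{5\omega_0}\Big)^{-\alpha},\qquad V_b(\theta)=U\Phi_b\Big(\int f_\theta\,dH_b\Big)^{-1/2}.
\]
\item Accept $\theta$ if, for $b=1,2$,
\begin{equation}\label{acc1}
s_p(V_b(\theta))\le\sqrt m+K_1\sqrt p
\end{equation}
and, in the fine case only,
\begin{equation}\label{acc2}
\widehat\Psi(V_b(\theta))\ge q^3/p^2,\qquad\text{with }\ J=\lceil12\log(ep/q)\rceil,\quad D=1+\frac{\log r}{5C_0}.
\end{equation}
\item Let $\widehat\alpha(n)$ be the second coordinate of an accepted point with the smallest $v$. If there is no such point, put $\widehat\alpha(n)=0$.
\end{enumerate}

\begin{theorem}\label{th1}
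Under (i)--(iv), there are $c,C$ such that the following statements hold for all $n,r,M,T$, with $p=\Gamma(n,d)$.
\begin{itemize}
\item[(a)] If $r\ge p$, every estimator $\widetilde\alpha$ satisfies $\sup\PP(|\widetilde\alpha-\alpha(n)|\ge1/4)\ge1/2$.
\item[(b)] If $r<p\le cT^{\beta/(\beta+1)}$, every test of $\alpha(n)=0$ against $\alpha(n)\ge2c\Delta_n$ has total error at least $1-\eta$, and every estimator satisfies
\[
\sup\PP\big(|\widetilde\alpha-\alpha(n)|\ge c\Delta_n\big)\ge(1-\eta)/2 .
\]
\item[(c)] If $r<p\le cT^{\beta/(\beta+1)}$ and $M\ge C\lambda_n^{-1}\sqrt{pT}$, then, outside a set of locations of probability at most $\eta$,
\[
\sup\PP\big(|\widehat\alpha(n)-\alpha(n)|>C\Delta_n\big)\le\eta .
\]
\end{itemize}
Parts (a) and (b) hold for all locations, and even if $\mu_t+X_t$ is observed on the whole of $\mathbb M_d$ without noise.
\end{theorem}

Part (b) follows from Propositions \ref{pr1} and \ref{pr2}, and part (c) from Proposition \ref{pr3} (see Appendix \ref{pfth1}). In particular, for fixed $n$ and $r$, with $T\to\infty$ and $M/\sqrt T\to\infty$, a uniformly consistent estimator of $\alpha(n)$ exists if and only if $r<\Gamma(n,d)$.

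\begin{remark}
If the patterns $u_l$ were known, they could be projected out of $U$. The proof of (c), with $(p,r)$ replaced by $(p-r,0)$, would then give the rate $((p-r)T)^{-\beta/(2\beta+1)}$. For $2\le r\le p/2$ this is the rate without trends. With unknown patterns, Theorem \ref{th1} replaces $pT$ by $pT\log^4r/r^2$.
\end{remark}

\subsection{The global LRD test}\label{sec:global}

For problem (\ref{hyp}), all the scales that the network resolves can be pooled. Put
\begin{equation}\label{rate2}
p_*=\max\{r+1,M^{1/a}\},\qquad\kappa=Mp_*^{-a}\le1,\qquad\Delta=\left(\frac{(r+1)^2}{T\,p_*\,\kappa^2}\right)^{\beta/(2\beta+1)}.
\end{equation}
The expression in parentheses equals $(r+1)^2/(TM^{1/a})$ if $r+1\le M^{1/a}$, and $(r+1)^{2a+1}/(TM^2)$ otherwise. The regime changes when the trends outnumber the harmonics that stand above the measurement noise.

Take the smallest $N$ with $k_N\ge16p_*$. In this subsection put $p=\lceil k_N/2\rceil$. Let the columns of $Q$ be the first $p$ left singular vectors of $B^{(N)}$. With $\omega_0=(K_2\Delta)^{1/\beta}$, form the band periodogram matrices
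\[
\mathcal S_b=m^{-1}Q^\top Y\Phi_b\Phi_b^\top Y^\top Q,\qquad b=1,2,3 .
\]
The test rejects $H_0$ when the trimmed trace
\begin{equation}\label{stat}
\mathcal T=\sum_{j=2r+1}^{p-r}e_j\Big(\mathcal S_3^{-1/2}(\mathcal S_1-\mathcal S_2)\mathcal S_3^{-1/2}\Big)
\end{equation}
exceeds $K_3\,p\,\kappa\Delta$. The constants $K_2$ and $K_3$ are fixed in the proof.

\begin{theorem}\label{th2}
Under (i)--(iv), there are $c,C$ such that the following statements hold for $0<\alpha_0\le1/2$.
\begin{itemize}
\item[(a)] Let the locations be any $M$ distinct points. If $r\ge\min(M,T)$, then $\mathcal E(\alpha_0)=1$. For every $r$, we have $\mathcal E(\alpha_0)\ge1-\eta$ whenever
\[
\alpha_0\le\min\Big\{\tfrac14,\ c\,\Delta\,[\log(e+r)]^{-4\beta/(2\beta+1)}\Big\}.
\]
\item[(b)] Let $C\le M\le T^{a\beta/(\beta+1)}$, $r\le cM$ and $\alpha_0\ge C\Delta$. Outside a set of locations of probability at most $\eta$, the test based on (\ref{stat}) has total error at most $\eta$.
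\end{itemize}
\end{theorem}

Part (a) follows from Proposition \ref{pr1}, and part (b) from eigenvalue interlacing (see Appendix \ref{pfth2}). The exponent $a\beta/(\beta+1)$ always exceeds one. The next corollary gives the number of trends that a network can tolerate.

\begin{corollary}\label{cor1}
Assume (i)--(iv) and fix $\alpha_0\in(0,1/4]$. Let $M=\lfloor T^\gamma\rfloor$ with $0<\gamma\le a\beta/(\beta+1)$, and let $r=\lfloor T^\varrho\rfloor$ with $\varrho\ge0$. Put
\[
\varrho_c=\min\Big\{\gamma,\ \frac{1+2\gamma}{2a+1}\Big\}.
\]
As $T\to\infty$, $\mathcal E(\alpha_0)$ tends in probability to $0$ if $\varrho<\varrho_c$, and to $1$ if $\varrho>\varrho_c$.
\end{corollary}

\section{Concluding remarks}\label{sec:final}

On the two-dimensional sphere, $\Gamma(n,2)=2n+1$. One arbitrary trend therefore makes the memory of the global mean impossible to determine, but leaves that of every other degree estimable. In general, $r$ trends remove exactly the degrees $n\le(r-1)/2$. With the smoothness $s=3$ used in the simulations of \cite{RMC25}, we have $a=4$. For $M=T$, Corollary \ref{cor1} then places the limit of the global test at $T^{1/3+o(1)}$ trends.

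The memory studied here is that of the isotropic component. A long memory factor of low rank counts as a trend. The procedures use the bound $r$ and the constants in (i)--(iii), and their finite-sample calibration has not been examined. The number of locations in Theorem \ref{th1}(c) is shown to be sufficient, not necessary. The logarithmic gap in Theorem \ref{th2}, denser networks in that theorem, and non-Gaussian series remain open.

\appendix

\section{Spectral and Gaussian background}\label{appA}

\begin{lemma}\label{lemband}
Let the columns of the $p\times T$ matrix $U$ be consecutive values of a centred stationary Gaussian series, with a real, symmetric and even spectral density matrix $F$. Put $w(\omega)=1+(\omega_0/|\omega|)^{1/2}$. Suppose that $p\le m$ and that, for some positive definite $\Sigma$,
\[
F\succeq c\Sigma\ \text{ on }[\omega_0,6\omega_0],\qquad F\preceq Cw\Sigma\ \text{ on }[-\pi,\pi].
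\]
Then the law of $(U\Phi_1,U\Phi_2,U\Phi_3)$ is within total variation distance $C'/m$ of that of three independent centred Gaussian matrices with covariances $\int F\otimes dH_b$. Here $C'$ depends only on $c$ and $C$.
\end{lemma}

\noindent\emph{Proof.} We may take $\Sigma=I$. Extend $\sin^2(\pi t/T)$ by zero outside $0\le t<T$. Its third difference has $\ell^1$ norm $O(T^{-2})$. Three summations by parts give $|\widehat\phi_l(\omega)|^2\le CT^{-5}(\omega_0+|\omega|)^{-6}$ when $\phi_l$ is a column of $\Phi_b$ and $|\omega|\notin I_b$. Hence
\[
\int_{|\omega|\notin I_b}w|\widehat\phi_l|^2\le Cm^{-5},\qquad\int_{-\pi}^{\pi}w|\widehat\phi_l|^2\le C .
\]
The cross-covariance of $U\phi_l$ and $U\phi_{l'}$ is $\int F\re(\widehat\phi_l\overline{\widehat\phi_{l'}})\,d\omega$. By the Cauchy--Schwarz inequality, it differs from the corresponding block of the stated covariance by at most $Cm^{-5/2}$ in operator norm. For columns in different bands, this uses that each $|\omega|$ lies outside one of the two bands.

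There are $9m^2$ blocks, so the two covariances differ by at most $Cm\sqrt p\,m^{-5/2}\le C/m$ in Frobenius norm. The stated covariance is $\succeq cI$. Pinsker's inequality for Gaussian laws completes the proof. \hfill$\Box$

\medskip
We recall from \cite{DS} that, for a standard Gaussian $p\times m$ matrix $G$ with $p\le m$, and $t\ge0$,
\begin{equation}\label{DS}
\PP\big(\sqrt m-\sqrt p-t\le s_p(G)\le s_1(G)\le\sqrt m+\sqrt p+t\big)\ge1-2e^{-t^2/2}.
\end{equation}

\begin{lemma}\label{lemgauss}
Let $W$ be a centred Gaussian $p\times m$ matrix with $m\ge2p$, and let $L$ be a fixed matrix.
\begin{itemize}
\item[(a)] If $\operatorname{Cov}W\preceq vI$, then $\|W\|\le\sqrt v(\sqrt m+\sqrt p+t)$ with probability at least $1-2e^{-t^2/2}$.
\item[(b)] If $\operatorname{Cov}W\succeq vI$, then $s_p(L+W)\ge\sqrt v(\sqrt m-2\sqrt p-t)$ with probability at least $1-2e^{-t^2/2}$.
\item[(c)] If $\operatorname{Cov}W\preceq vI$, then $\|WW^\top-EWW^\top\|\le Cv\sqrt{pm}$ with probability at least $1-\eta/20$.
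\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Part (a) follows from (\ref{DS}) and Anderson's inequality.

For (b), write $L+W$ in law as $L'+\sqrt vG$, with $G$ standard Gaussian and independent of $L'$. Given $L'$, multiply on the right by $m-p$ orthonormal vectors in the kernel of $L'$. This cannot increase $s_p$, and (\ref{DS}) applies to the product.

For (c), let $x$ be a unit vector. Then $|W^\top x|^2$ is a sum of $m$ independent $\chi_1^2$ variables with weights in $[0,v]$. It deviates from its mean by more than $2v(\sqrt{mu}+u)$ with probability at most $2e^{-u}$. Take $u=Cp$ and a union bound over a $1/4$-net of at most $9^p$ unit vectors. \hfill$\Box$

\medskip
The next lemma describes the perturbation of \cite{GRS} in the form that we need.

\begin{lemma}\label{lemalt}
For $0<\alpha_0\le1/2$, put $\omega_1=\alpha_0^{1/\beta}$ and $\varphi(\omega)=\big((\omega_1/|\omega|)^{\alpha_0}-1\big)_+$. Then $f_n=\lambda_n$ and $f_n=\lambda_n(1+\varphi)$ satisfy (i) and (ii), with $\alpha(n)=0$ and $\alpha(n)=\alpha_0$ respectively. The $T\times T$ matrix $R$ with entries $(2\pi)^{-1}\int\varphi(\omega)e^{i\omega(t-t')}d\omega$ is positive semidefinite. If $\alpha_0\le1/4$, then
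\[
\|R\|_F^2\le CT\alpha_0^{(2\beta+1)/\beta}.
\]
If also $\alpha_0\log T\le1$, then $\|R\|\le C\alpha_0\log T$.
\end{lemma}

\noindent\emph{Proof.} For the second density, $g_n(\omega)/\lambda_n=\max(|\omega|,\omega_1)^{\alpha_0}\in[1/2,2]$, and
\[
0\le\log\frac{g_n(\omega)}{g_n(0)}=\alpha_0\log_+\frac{|\omega|}{\omega_1}\le\alpha_0\Big(\frac{|\omega|}{\omega_1}\Big)^\beta=|\omega|^\beta .
\]
Parseval's identity gives $\|R\|_F^2\le T(2\pi)^{-1}\int\varphi^2$, and
\[
\int\varphi^2=\frac{4\omega_1\alpha_0^2}{(1-\alpha_0)(1-2\alpha_0)} .
\]
For a unit vector $x$, we have $x^\top Rx=(2\pi)^{-1}\int\varphi|\widehat x|^2\ge0$ and $|\widehat x|^2\le T$. Splitting the integral at $|\omega|=1/T$ gives $\|R\|\le2\big(T^{\alpha_0}/(1-\alpha_0)-1\big)$. \hfill$\Box$

\section{Proof of the results}\label{appB}

\subsection{Proof of Proposition \ref{pr1}}\label{pfpr1}

Rescale so that $W$ has covariance $\tau A\otimes R$, with $\|A\|_F=\|R\|_F=1$. Let $\mathsf n$ and $\mathsf n'$ be the laws $N(0,I)$ and $N(0,I/2)$, and let $\mathsf g_h=N(0,hA\otimes R)$.

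Let $u=\sum_j\pm\sqrt{e_j(A)}\,a_j$, where the $a_j$ are orthonormal eigenvectors of $A$ and the signs are independent and fair. Define $v$ from $R$ in the same way, independently. Then $uv^\top$ has rank one and covariance $A\otimes R$. Let $\mathsf p_h$ be the law of $\sqrt h\,uv^\top$. We write $\|\cdot\|_1$ for the variation norm of a measure. It does not increase under convolution with a probability measure.

\medskip\noindent\emph{Step 1. Exchanging one rank-one term for Gaussian noise.}
Let $\xi$ be $uv^\top$ or a matrix with law $\mathsf g_1$, and let $\xi'$ be an independent copy. In both cases
\begin{equation}\label{second}
E\exp(2h\langle\xi,\xi'\rangle)\le(1-4h^2)^{-1/2},\qquad0\le h<1/2 .
\end{equation}
In the first case, $\langle\xi,\xi'\rangle=\langle u,u'\rangle\langle v,v'\rangle$ is a product of two independent Rademacher sums of unit variance, and (\ref{second}) follows from their sub-Gaussian bounds. In the second case, the expectation is $\prod_j(1-4h^2e_j(A\otimes R)^2)^{-1/2}$, and the squared eigenvalues sum to one.

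The convolution of $\mathsf n'$ with the law of $\sqrt h\,\xi$ has density $E\exp(2\sqrt h\langle y,\xi\rangle-h\|\xi\|_F^2)$ with respect to $\mathsf n'$. Since $\xi$ is symmetric, its Hermite expansion is $\sum_kh^k\Lambda_k$, with $\Lambda_k$ of order $2k$. The squared $L^2(\mathsf n')$ norm $\sum_kh^{2k}\|\Lambda_k\|^2$ equals the left side of (\ref{second}). Taking $h=1/4$ gives $\|\Lambda_k\|\le2\cdot4^k$. So $h\mapsto\mathsf n'*\mathsf p_h$ and $h\mapsto\mathsf n'*\mathsf g_h$ extend to holomorphic measure-valued functions on $|h|<1/4$, with norm at most $4$ on $|h|\le1/8$.

For $0<h_0\le1/32$ and $0\le h\le h_0$, put
\[
\mathsf q_h=\mathsf n*\mathsf p_h*\mathsf g_{h_0-h}=(\mathsf n'*\mathsf p_h)*(\mathsf n'*\mathsf g_{h_0-h}).
\]
Its extension has norm at most $16$ on $|h|\le1/16$. By Cauchy's estimates,
\[
\mathsf q_h=\sum_kh^k\mathsf m_k,\qquad\|\mathsf m_k\|_1\le16^{k+1}.
\]
The Fourier transform of $\mathsf q_h$ has zero derivative at $h=0$, because $\mathsf p_1$ and $\mathsf g_1$ have the same covariance. Thus $\mathsf m_1=0$. Comparing $\mathsf q_{h_0}$ with $\mathsf q_0$, and renaming $h_0$, we obtain
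\begin{equation}\label{swap}
\|\mathsf n*\mathsf p_h-\mathsf n*\mathsf g_h\|_1\le Ch^2,\qquad0\le h\le1/32 .
\end{equation}
The expansion of $\mathsf n'*\mathsf g_h$ also gives $\|\mathsf n*\mathsf g_\tau-\mathsf n\|_1\le C\tau$. This proves the proposition for $r\le1$.

From now on let $r\ge2$, and put
\[
\bar r=\lfloor r/2\rfloor,\qquad D=\lceil\log(e+r)\rceil,\qquad h_0=4D^2\tau/\bar r .
\]
By hypothesis, $h_0$ is at most an absolute constant times $c$. It suffices to bound the distance by a quantity that tends to zero with $h_0$, uniformly in $r$, $A$ and $R$.

\medskip\noindent\emph{Step 2. Matching all moments up to order $D$ except the first.}
Let $x_j=\sin^2(j\pi/2D)$ for $0\le j\le D$. Put $w_j=2$ for $1\le j<D$, and $w_D=1$. The discrete orthogonality of the Chebyshev polynomials gives
\[
P(0)=\sum_{j=1}^D(-1)^{j-1}w_jP(x_j),\qquad\deg P<D .
\]
Let $\rho_0$ put mass $w_j/(4D^2x_j)$ at $x_j$ for odd $j$, and let $\rho_1$ do so for even $j\ge2$. Since $x_j\ge j^2/D^2$, these masses sum to less than one. Put the remaining mass of each measure at $0$. Then
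\begin{equation}\label{moments}
\int x^k\,d(\rho_0-\rho_1)=\frac{1_{\{k=1\}}}{4D^2}\quad(0\le k\le D),\qquad\int x^2d\rho_i\le\int x\,d\rho_i\le\frac1{2D}.
\end{equation}
Because $\mathsf m_1=0$,
\begin{equation}\label{onestep}
\Big\|\int\mathsf q_{h_0x}\,d(\rho_0-\rho_1)(x)\Big\|_1\le64\,(16h_0)^{D+1}.
\end{equation}

\medskip\noindent\emph{Step 3. Replacing the terms one at a time.}
Let $h_1,\dots,h_{\bar r}$ be independent, each $h_j/h_0$ having law $\rho_0$ or $\rho_1$, and let $S=\sum_{j\ge1}h_j$. Put $y=\sqrt{\bar rh_0}$. By (\ref{moments}) and Bernstein's inequality, the sum of any fixed subset of the $h_j$ deviates from its mean by more than $y$ with probability at most
\[
\pi_0=2\exp\Big(-\tfrac12\min\big\{D/h_0,\sqrt{\bar r/h_0}\big\}\Big).
\]
Put $z=\bar rh_0\int x\,d\rho_0+h_0+y$, and consider the mixture
\begin{equation}\label{hybrid}
E\big[\mathsf n*\mathsf p_{h_1}*\dots*\mathsf p_{h_{\bar r}}*\mathsf g_{(z-S)_+}\big].
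\end{equation}

Change the law of one $h_j/h_0$ from $\rho_0$ to $\rho_1$, and condition on the other variables. Except with probability $\pi_0$, their sum is at most $z-h_0$. In that case the measure inside (\ref{hybrid}) is the convolution of $\mathsf q_{h_j}$ with a probability measure that does not depend on $h_j$, so (\ref{onestep}) applies.

Let $\mathsf P_i$ be the mixture (\ref{hybrid}) when all the variables follow $\rho_i$. After $\bar r$ changes,
\[
\|\mathsf P_0-\mathsf P_1\|_1\le\bar r\big[64(16h_0)^{D+1}+2\pi_0\big].
\]
Since $D\ge\log\bar r$, this tends to zero with $h_0$, uniformly in $r$.

\medskip\noindent\emph{Step 4. Removing the random part of the Gaussian variance.}
By (\ref{moments}), the means of $S$ under $\rho_0$ and $\rho_1$ differ by $\bar rh_0/(4D^2)=\tau$. So under $\rho_i$, except with probability $\pi_0$,
\[
z-S=\tau1_{\{i=1\}}+t,\qquad0\le t\le h_0+2y\le3\sqrt{\bar rh_0}.
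\]
In $\mathsf P_i$, replace the factor $\mathsf g_t$ by the $\bar r$-fold convolution of $\mathsf p_{t/\bar r}$. By (\ref{swap}), this costs at most $Ct^2/\bar r\le Ch_0$.

Let $L_i$ be the sum of all the rank-one terms, and put $L_i=0$ on the exceptional event. Its rank is at most $2\bar r\le r$. The laws of $G+L_0$ and $G+W+L_1$ are within $Ch_0+2\pi_0$ of $\mathsf P_0$ and $\mathsf P_1$ respectively. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr2}}\label{pfpr2}

Put $D=\lceil\log p\rceil$ and $\vartheta'=\log^2(p/q)/(16D^2)$, so that $\vartheta/64\le\vartheta'\le1/16$. Use the nodes $x_j=\sin^2(j\pi/2D)$, $0\le j\le D$. Lagrange's formula gives $P(-\vartheta')=\sum_jl_jP(x_j)$ for $\deg P\le D$. The $l_j$ alternate in sign, and so do the values $\pm1$ of the Chebyshev polynomial $\mathsf T_D(1-2x)$ at the nodes. Hence
\[
\sum_j|l_j|=\mathsf T_D(1+2\vartheta')\le e^{2D\sqrt{\vartheta'}}=\sqrt{p/q}.
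\]

Let $\rho_1$ be the probability measure with masses proportional to $l_j^+$ at $x_j/\vartheta'$. Let $\rho_0$ have masses proportional to $1$ at $-1$ and to $l_j^-$ at $x_j/\vartheta'$. The two normalizing constants agree, since $\sum_jl_j=1$. So $\rho_0$ and $\rho_1$ have the same moments up to order $D$, and $\rho_0(\{-1\})\ge\sqrt{q/p}$.

Let $\bar r=\lfloor p/2\rfloor$. Draw $y_1,\dots,y_{\bar r}$ independently from $\rho_i$, and put $y_j=0$ for $j>\bar r$. Form a matrix with independent centred Gaussian rows of covariances $I+(1+y_j)R$. Multiply it on the left by an independent Haar orthogonal matrix, and call the resulting law $\mathsf P_i$.

The laws of $G$ and $G+W$ are invariant under such rotations. Under $\rho_1$ all $y_j\ge0$, so $\mathsf P_1$ is the law of $G+W+L_1$ with $\operatorname{rank}L_1\le\bar r\le p-q$. Likewise, $\mathsf P_0$ is the law of $G+L_0$, where the rank of $L_0$ is at most the number of $y_j\ne-1$. The number of $y_j=-1$ is binomial with mean at least $q\sqrt{p/q}/3$. If $p/q$ is large enough, it is at least $q$ with probability at least $1-\eta/2$. Set $L_0=0$ otherwise. It remains to show that $\mathsf P_0$ and $\mathsf P_1$ are within $\eta/2$.

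Multiply on the right by $(I+R)^{-1/2}$. The row covariances become $I+y_j\widetilde R$, where $\widetilde R=R(I+R)^{-1}\preceq R$. Change the law of one $y_j$ at a time. Before the final rotation, we may apply an independent Haar rotation to the block formed by row $j$ and the last $p-\bar r$ rows, since this does not alter the final law. The block has $p'\ge p/2$ rows and is independent of the other rows. Given $y_j=y$, its law is the mixture of $N(0,I+y\,uu^\top\otimes\widetilde R)$ over a uniform unit vector $u\in\mathbb R^{p'}$.

Let $\Lambda_y$ be the density of this mixture with respect to $N(0,I)$. A Gaussian integral gives
\[
\langle\Lambda_y,\Lambda_{y'}\rangle=E\det\big(I-yy'\langle u,u'\rangle^2\widetilde R^2\big)^{-1/2}=\sum_kb_k(yy')^k,\qquad b_k\ge0 .
\]
Put $\tau=\eta/4$ and $y_*=1/(\tau\vartheta')$. For $c$ small, the hypotheses give $y_*\|\widetilde R\|\le1/2$ and $y_*^2\|\widetilde R\|_F^2\le p'/4$. The formula above is then valid for $|y|,|y'|\le y_*$. The even moments of $\langle u,u'\rangle$ are at most those of $N(0,1/p')$, so
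\[
\sum_kb_ky_*^{2k}\le E\exp\big(p'\langle u,u'\rangle^2/4\big)\le\sqrt2 .
\]
Both $\rho_i$ are supported in $|y|\le\tau y_*$. Therefore
\[
\Big\|\int\Lambda_y\,d(\rho_0-\rho_1)\Big\|_{L^2}^2=\sum_{k>D}b_k\Big(\int y^kd(\rho_0-\rho_1)\Big)^2\le4\sqrt2\,\tau^{2D+2}.
\]
Each change costs at most $2\tau^{D+1}$ in total variation. The total cost is at most $2p\tau^{D+1}\le2\tau=\eta/2$. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr3}}\label{pfpr3}

All constants in this proof are absolute. Put
\[
\Xi=G+iG',\qquad A(\Xi)=\frac{(L+\Xi)(L+\Xi)^\top}{\sqrt{pm}},\qquad A_0=A(0).
\]
Write $L=(pm)^{1/4}A_0^{1/2}O^\top$, where the real $m\times p$ matrix $O$ has orthonormal columns. Then
\[
A(\Xi)-A_0=A_0^{1/2}E_1^\top+E_1A_0^{1/2}+E_2,\qquad E_1=\frac{\Xi O}{(pm)^{1/4}},\quad E_2=\frac{\Xi\Xi^\top}{\sqrt{pm}} .
\]
Let $\mathcal K$ be the set of $\Xi$ with $\|E_1\|\le C_1$, $\|E_2\|\le C_1$ and $\|\Xi\|\le C_1\sqrt m$. The real part of $\Xi\Xi^\top$ is $GG^\top-G'G'^\top$, and its imaginary part has the same law. By (\ref{DS}), we can choose $C_1$ so that $\PP(\Xi\notin\mathcal K)\le e^{-p}$.

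\medskip\noindent\emph{Step 1. The conditional mean is exact.}
The law of $\Xi$ and the compact set $\mathcal K$ are invariant under multiplication by complex numbers of modulus one. The map $z\mapsto\tr\psi(A(z\Xi))$ is entire. Averaging it over the unit circle gives
\begin{equation}\label{unbiased}
E\big[\tr\psi(A(\Xi))\mid\Xi\in\mathcal K\big]=\tr\psi(A_0).
\end{equation}

\medskip\noindent\emph{Step 2. A resolvent bound that is uniform in $L$.}
Let $\Omega=\{w:|\im w|\ge C_2+|\re w|/2\}$, with $C_2\ge1$. For $w\in\Omega$ and $x\ge0$, we have $|x-w|\ge|w|/\sqrt5$, and hence $x+|w|\le6|x-w|$.

Put $P=(A_0+|w|)^{1/2}$. The inverse of $P^{-1}(A_0-w)P^{-1}$ then has norm at most $6$. For $\Xi\in\mathcal K$ and $C_2$ large,
\[
\|P^{-1}(A(\Xi)-A_0)P^{-1}\|\le2C_1|w|^{-1/2}+C_1|w|^{-1}\le1/12 .
\]
So $\mathcal G=(A(\Xi)-w)^{-1}$ exists, and $\|P\mathcal GP\|\le12$. In particular, $\|\mathcal G\|\le12$ and $\|A_0^{1/2}\mathcal G\|\le12$. Since $\mathcal G^\top=\mathcal G$, for every $\Xi'\in\mathcal K$,
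\[
\|\mathcal G(L+\Xi')\|=\|(L+\Xi')^\top\mathcal G\|\le12(pm)^{1/4}+12C_1\sqrt m\le C\sqrt m .
\]

Now take $\Xi_1,\Xi_2\in\mathcal K$, with resolvents $\mathcal G_1,\mathcal G_2$, and put $\Theta=\Xi_1-\Xi_2$. The resolvent identity gives
\[
\sqrt{pm}\,(\mathcal G_2-\mathcal G_1)=\mathcal G_1\Theta\,(L+\Xi_1)^\top\mathcal G_2+\mathcal G_1(L+\Xi_2)\,\Theta^\top\mathcal G_2 .
\]
Using $\|\mathcal G_j\|_F\le12\sqrt p$, we obtain
\begin{equation}\label{lip}
|\tr\mathcal G_1-\tr\mathcal G_2|\le C\|\Xi_1-\Xi_2\|_F .
\end{equation}

\medskip\noindent\emph{Step 3. Concentration.}
Since $|\sinc y|\le e^{|y|}$, we have $|\psi(w)|\le\exp(2D|w|^{1/2}-D\re(w^2))$. Outside the interior of $\Omega$, $\re(w^2)\ge(\re w)^2/2-2C_2^2$. So $\psi$ decays rapidly there, and $\int_{\partial\Omega}|\psi|\,|dw|\le e^{CD}$.

For $\Xi\in\mathcal K$, no eigenvalue of $A(\Xi)$ lies in $\Omega$. With $\partial\Omega$ oriented as the boundary of $\mathbb C\setminus\Omega$, Cauchy's formula gives
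\[
\tr\psi(A(\Xi))=-\frac1{2\pi i}\int_{\partial\Omega}\psi(w)\tr(A(\Xi)-w)^{-1}dw .
\]
By (\ref{lip}), $\re\tr\psi(A(\Xi))$ is Lipschitz on $\mathcal K$ with constant $\Lambda=e^{CD}$. Extend it to a function $F$ on the whole space with the same constant.

Gaussian concentration gives $\operatorname{Var}F\le\Lambda^2$ and $\PP(|F-EF|>\sqrt2u\Lambda)\le2e^{-u^2}$. By (\ref{unbiased}) and $\PP(\Xi\in\mathcal K)\ge1/2$, we have $|EF-\tr\psi(A_0)|\le2\Lambda$. For $u\ge1$, the error therefore exceeds $4u\Lambda$ with probability at most $e^{-p}+2e^{-u^2}$. For $u<1$ the claim is trivial. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}\label{pfth1}

If $r<p\le T^{\beta/(\beta+1)}$, the bounds $c\le\chi\le Cp$ give, for some $c'>0$,
\begin{equation}\label{sizes}
\Delta_n\le CT^{-c'},\qquad T\Delta_n^{1/\beta}\ge c\,p\,\big(T^{\beta/(\beta+1)}/p\big)^{(2\beta+2)/(2\beta+1)}.
\end{equation}

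\medskip\noindent\emph{Parts (a) and (b).}
Use the two densities of Lemma \ref{lemalt} at degree $n$, and $f_{n'}=\lambda_{n'}$ at the other degrees. Use only trends with values in $\mathcal H_n$. The complete data, and hence the data (\ref{model}), can then be generated from the $p\times T$ matrix of coefficients of degree $n$, by the same mechanism in both models. After division by $\sqrt{2\pi\lambda_n}$, this matrix is $G+L$ when $\alpha(n)=0$, and $G+W+L$ when $\alpha(n)=\alpha_0$. Here $W$ has covariance $I\otimes R$, and $L$ is any matrix of rank at most $r$.

If $r\ge p$, take $\alpha_0=1/2$. Then $W$ is itself an admissible random trend, and the two models produce the same law. This proves (a).

For (b), take $\alpha_0=2c\Delta_n$. By (\ref{sizes}), $\alpha_0\log^3T$ is as small as we wish when $c$ is small. Lemma \ref{lemalt} gives
\[
\sqrt p\,\|R\|_F\le C(2c)^{(2\beta+1)/(2\beta)}\chi .
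\]
If $p/q$ is less than the constant $C(\eta)$ of Proposition \ref{pr2}, then $\chi\le C(r+1)/\log^2(e+r)$, and Proposition \ref{pr1} applies. Otherwise $\chi\le Cp\vartheta$ and $\vartheta\ge1/\log^2T$. As $\|R\|\le C\alpha_0\log T$, Proposition \ref{pr2} applies.

In both cases $W$ can be hidden at rank $r$. Averaging over $L_0$ and $L_1$ shows that every test has total error at least $1-\eta$. The bound for estimators follows by considering the test $\widetilde\alpha\ge\alpha_0/2$.

\medskip\noindent\emph{Part (c).}
The constants $K_1$, $c_1$ and $r_0\ge2^9$ are chosen in this order. The constants in the statement are chosen last.

\medskip\noindent\emph{Step 1. Reconstruction.}
Write $B=B^{(N)}$ and $k=k_N\asymp M/\log M$. Since $k_n\le C\lambda_n^{-1/a}\le CM^{1/a}$ and $M$ is large, $N\ge n$. The rows of $B$ are independent, with squared norm $k$ and second moment matrix $I$. The matrix Chernoff inequality \cite{Tropp} shows that $B^\top B\succeq MI/2$, except with probability $ke^{-M/(8k)}\le1/M$. Fix locations with this property.

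The least squares map has squared norm at most $2/M$, and it reproduces all degrees up to $N$. So $U$ is the sum of three terms: a fixed matrix of rank at most $r$, the true coefficients of degree $n$, and an independent stationary Gaussian error. The error comes from $\varepsilon$ and from the degrees above $N$.

By (\ref{geom}), the spectral density matrix of those degrees at the locations has trace $M\sum_{n'>N}\Gamma(n',d)f_{n'}(\omega)\le CMk^{1-a}|\omega|^{-1/2}$. As $a>2$, the random part of $U$ has spectral density
\[
F=f_nI+F_e,\qquad0\preceq F_e(\omega)\preceq C\big(k^{1-a}|\omega|^{-1/2}+M^{-1}\big)I\preceq CM^{-1}|\omega|^{-1/2}I .
\]
We have $\omega_0^{-\beta-1/2}=c_1^{-\beta-1/2}\sqrt{pT}/\chi$. The assumption on $M$, with a large constant, therefore gives $F_e(\omega)\preceq\delta\lambda_n(\omega_0/|\omega|)^{1/2}I$.

By (\ref{sizes}), we may assume that $\omega_0\le1/4$ and that $m/p$ is as large as needed. Lemma \ref{lemband} applies with $\Sigma=f_n(\omega_0)I$. At a cost of $\eta/4$ in probability, we treat $U\Phi_b$ as a fixed matrix of rank at most $r$, plus a centred Gaussian matrix with covariance $\int F\otimes dH_b$.

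Put
\begin{equation}\label{zeta}
\zeta=\delta\sqrt{m/p}\asymp c_1^{\beta+1/2}\chi/p .
\end{equation}
The constants in (\ref{zeta}) do not depend on $c_1$. We take $c_1$ small enough that $\zeta\le1$.

\medskip\noindent\emph{Step 2. Geometry of the candidates.}
By (ii) and Step 1, there is a grid point $\theta^*=(v^*,\alpha^*)$ with $|\alpha^*-\alpha(n)|\le\delta$ and
\[
f_{\theta^*}I\preceq F\preceq e^{C\delta}f_{\theta^*}I\qquad\text{on }I_1\cup I_2 .
\]
So the random part of $V_b(\theta^*)$ has covariance between $I$ and $e^{C\delta}I$.

Call $\theta=(v,\alpha)$ a \emph{competitor of order $j$} if $v\le v^*$ and $\max(|v-v^*|,|\alpha-\alpha^*|)=j\delta$, with $j\ge1$. There are at most $8j$ of them. We have
\[
\log(f_{\theta^*}/f_\theta)=v^*-v+(\alpha-\alpha^*)\log\big(2\omega/(5\omega_0)\big).
\]
The last logarithm is below $-1/6$ on $I_1$ and above $1/6$ on $I_2$. Hence there is a band $b(\theta)$ on which
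\begin{equation}\label{gap}
f_{\theta^*}\ge e^{j\delta/6}f_\theta .
\end{equation}
The random part of $V_{b(\theta)}(\theta)$ then has covariance $\succeq(1+j\delta/6)I$.

It suffices to show, with probability at least $1-\eta/2$, that $\theta^*$ is accepted and that all competitors of order above a constant $j_0$ are rejected. On this event the selected point exists and has $v\le v^*$. So $|\widehat\alpha(n)-\alpha(n)|\le(j_0+1)\delta\le C\Delta_n$.

\medskip\noindent\emph{Step 3. The smallest singular value.}
Since $r<p$, $s_p(V_b(\theta^*))$ is at most the norm of the random part. Also $\delta\sqrt m\le\sqrt p$. By Lemma \ref{lemgauss}(a),(b), we can choose $K_1$ so that, with probability at least $1-\eta/4$,
\[
|s_p(V_b(\theta^*))-\sqrt m|\le K_1\sqrt p,\qquad b=1,2 .
\]
Then $\theta^*$ satisfies (\ref{acc1}). By (\ref{gap}), every competitor of order $j$ satisfies
\[
s_p(V_{b(\theta)}(\theta))\ge e^{j\delta/12}(\sqrt m-K_1\sqrt p).
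\]
It violates (\ref{acc1}) when $j>C/\zeta$. In the coarse case $\chi\asymp p$, so $\zeta\ge c$ and the proof is complete. In the fine case, only competitors of order $j\le C/\zeta\le Cp$ remain.

\medskip\noindent\emph{Step 4. The fine case.}
Now $r\ge r_0$ and $q\ge p^{9/10}$. No constant in this step depends on $r_0$. Put $\ell=\log(p/q)$ and $x_*=J\ell/D^2$. The threshold in (\ref{acc2}) is $pe^{-3\ell}$. We have $r/p=1-e^{-\ell}\asymp\ell/(1+\ell)$. Treating $r\le p/2$ and $r>p/2$ separately, we find
\begin{equation}\label{params}
x_*\asymp\chi/p,\qquad J\le CD,\qquad e^{-3\ell}\ge r^{-3/10}/8,\qquad e^{C_0D}=e^{C_0}r^{1/5}.
\end{equation}
Moreover, $\sinc^2y\ge e^{-y^2/2}$ for $0\le y\le1$, and $\sinc^2y\le e^{-\min(1,y^2)/3}$ for all $y\ge0$. Hence
\begin{align}
\psi(x)&\ge\exp(-C\ell x/x_*),&&0\le x\le x_*,\label{psilow}\\
\psi(x)&\le\exp\big(-\tfrac13\min\{J,\ell x/x_*\}\big),&&x\ge0 .\label{psiup}
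\end{align}

Each of the matrices $V_b(\theta^*)$ and $V_{b(\theta)}(\theta)$ has covariance $\succeq I$. So each can be written in law as $L'+G$, with $G$ standard Gaussian and independent of $L'$. We apply Proposition \ref{pr3} conditionally on $L'$, and write $\Psi=\tr\psi(L'L'^\top/\sqrt{pm})$.

For $\theta^*$, the matrix $L'$ is a fixed matrix of rank at most $r$, plus a centred Gaussian matrix with covariance $\preceq C\delta I$. By Lemma \ref{lemgauss}(a), except with probability $2e^{-p}$, at least $q$ eigenvalues of $L'L'^\top/\sqrt{pm}$ are at most $C\zeta$. By (\ref{zeta}), (\ref{params}) and (\ref{psilow}), we can fix $c_1$ so that $\psi\ge e^{-\ell}$ at these eigenvalues. Then $\Psi\ge qe^{-\ell}=pe^{-2\ell}$, and
\begin{equation}\label{margin1}
\Psi-pe^{-3\ell}\ge re^{-3\ell}.
\end{equation}

For a competitor of order $j$, the covariance of $L'$ is $\succeq(j\delta/6)I$. By Lemma \ref{lemgauss}(b), except with probability $2e^{-p}$, all eigenvalues of $L'L'^\top/\sqrt{pm}$ are at least $cj\zeta\ge c_2jx_*$, for a constant $c_2>0$. Put $j_0=18/c_2$. Since $J\ge12(1+\ell)$, for $j>j_0$ we have
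\[
\tfrac13\min\{J,c_2j\ell\}\ge3\ell+\min\{1,c_2j\ell/6\}.
\]
Using (\ref{psiup}) and $\ell\ge r/p$, we obtain
\begin{equation}\label{margin2}
pe^{-3\ell}-\Psi\ge c\,e^{-3\ell}\min(p,jr).
\end{equation}

By (\ref{params}), the margins (\ref{margin1}) and (\ref{margin2}) are at least $u\,e^{C_0D}$, with $u=c\sqrt r$ and $u=c\min(p,jr)/\sqrt r$ respectively. For $j\le Cp$, the second value satisfies $u^2\ge c\min(p,jr)\ge c(j+r)$. By Proposition \ref{pr3} and a union bound, the probability that (\ref{acc2}) rejects $\theta^*$, or accepts a competitor with $j_0<j\le Cp$, is at most
\[
Cp^2e^{-p}+Ce^{-cr}+C\sum_{j\ge1}je^{-c(j+r)}.
\]
As $p>r\ge r_0$, this is below $\eta/4$ for $r_0$ large. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}\label{pfth2}

Let $\mathbf C=\sum_n\lambda_nB_nB_n^\top$. For all locations,
\begin{equation}\label{eig}
e_j(\mathbf C)\le CMj^{-a},\qquad j\ge1 .
\end{equation}
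For $j=1$ this follows from the trace. For $j\ge2$, take the largest $N'$ with $k_{N'}\le j/2$. The terms with $n\le N'$ have total rank at most $j/2$. By (\ref{geom}), the others have total trace at most $CMj^{1-a}$. Weyl's inequality gives (\ref{eig}).

\medskip\noindent\emph{Part (a).}
Use the densities of Lemma \ref{lemalt} at every degree. Multiply $Y$ on the left by $\Sigma_0^{-1/2}$, where $\Sigma_0=2\pi\mathbf C+\sigma^2I$. The data become $G+L$ under $H_0$ and $G+W+L$ under $H_1$. Here $L$ is any matrix of rank at most $r$, and $W$ has covariance $A\otimes R$, with
\[
A=2\pi\Sigma_0^{-1/2}\mathbf C\Sigma_0^{-1/2},\qquad e_j(A)\le C\min(1,Mj^{-a}).
\]
If $r\ge\min(M,T)$, then $W$ is an admissible trend, and $\mathcal E(\alpha_0)=1$.

In general, write $A=A_1+A_2$, where $A_1$ carries the $\lfloor r/2\rfloor$ largest eigenvalues. Correspondingly, $W=W_1+W_2$ with independent terms, and $\operatorname{rank}W_1\le\lfloor r/2\rfloor$. We have
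\[
\|A_2\|_F^2\le C\sum_{j>r/2}\min(1,M^2j^{-2a})\le Cp_*\kappa^2 .
\]
By Lemma \ref{lemalt} and (\ref{rate2}),
\[
\|A_2\|_F\|R\|_F\le C(r+1)(\alpha_0/\Delta)^{(2\beta+1)/(2\beta)}.
\]
Under the stated bound on $\alpha_0$, Proposition \ref{pr1} hides $W_2$ at rank $\lceil r/2\rceil$. Add $W_1$ to both sides, and count it as part of the trend under $H_0$. This proves (a).

\medskip\noindent\emph{Part (b). Step 1. The design.}
Write $B=B^{(N)}$ and $k=k_N\asymp p_*$. By (\ref{geom}), the expectation of $\|B^\top B/M-I\|_F^2$ over the locations is at most $k^2/M$. So the probability that more than $k/2$ eigenvalues of $B^\top B/M$ are below $1/2$ is at most $8k/M$. This is at most $\eta$, since $r\le cM$ and $M\ge C$.

Fix locations outside this event. Then $Q^\top BB^\top Q\succeq MI/2$, and hence
\begin{equation}\label{signal}
Q^\top\mathbf CQ\succeq\lambda_NMI/2\succeq c\kappa I .
\end{equation}
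The random part of $Q^\top Y$ has spectral density
\[
F=F_X+\frac{\sigma^2}{2\pi}I,\qquad F_X=\sum_nf_n\,Q^\top B_nB_n^\top Q .
\]
By (i) and (ii), it satisfies the spectral conditions of Lemma \ref{lemband} with $\Sigma=F(\omega_0)$.

\medskip\noindent\emph{Step 2. The bandwidth.}
By (\ref{rate2}),
\begin{equation}\label{balance}
T\Delta^{1/\beta}=\frac{(r+1)^2}{p_*\kappa^2\Delta^2}.
\end{equation}
This is at least $p_*$. If $p_*=r+1$, that follows from $\kappa\le1$ and $\Delta\le1$. If $p_*=M^{1/a}$, it follows from $\Delta\ge(p_*T)^{-\beta/(2\beta+1)}$ and $p_*\le T^{\beta/(\beta+1)}$.

So we can choose $K_2$ to make $m/p$ as large as needed. The condition $C\Delta\le\alpha_0\le1/2$, with $C$ large, then ensures that $\omega_0\le1/4$. We have $\delta=K_2\Delta$ and, by (\ref{balance}),
\begin{equation}\label{stoch}
(r+1)\sqrt{p/m}\le Cp\kappa\Delta .
\end{equation}
At a cost of $\eta/4$ under each hypothesis, we use the independent matrices of Lemma \ref{lemband}.

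\medskip\noindent\emph{Step 3. Restriction to a subspace without trend.}
Let $\mathcal V\subset\mathbb R^p$ be a fixed subspace of codimension $r'\le2r$, orthogonal to the columns of the trend in $Q^\top Y$. The restrictions $\mathcal S_b'$ of the quadratic forms $\mathcal S_b$ to $\mathcal V$ do not involve the trend. Choose coordinates on $\mathcal V$ in which $\Sigma$ is the identity.

The mean $E\mathcal S_b'$ is $2\pi$ times an average over $I_b$ of the restriction of $F$. By Lemma \ref{lemgauss}(c), except with probability $3\eta/20$, we have $\|\mathcal S_b'-E\mathcal S_b'\|\le C\sqrt{p/m}$ for all $b$. In particular, $cI\preceq\mathcal S_3'\preceq CI$. Write
\[
\mathcal S_3'^{-1/2}(\mathcal S_1'-\mathcal S_2')\mathcal S_3'^{-1/2}=\mathcal S_3'^{-1/2}E[\mathcal S_1'-\mathcal S_2']\mathcal S_3'^{-1/2}+\Theta .
\]
Given $\mathcal S_3'$, $\tr\Theta$ is a centred Gaussian quadratic form with variance at most $C\|\mathcal S_3'^{-1}\|_F^2/m$. This is at most $Cp/m$ when $\mathcal S_3'\succeq cI$. So, except with total probability $\eta/4$,
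\[
\|\Theta\|+|\tr\Theta|\le C\sqrt{p/m}.
\]
By (\ref{stoch}), any sum of all but at most $2r$ eigenvalues of $\Theta$ then has modulus at most $Cp\kappa\Delta$.

Let $e_j$ be the eigenvalues in (\ref{stat}), and let $e_j'$ be those of the restricted matrix above. The Courant--Fischer formula for the quotient $x^\top(\mathcal S_1-\mathcal S_2)x/x^\top\mathcal S_3x$ gives
\begin{equation}\label{interlace}
e_{j+r'}\le e_j'\le e_j .
\end{equation}

\medskip\noindent\emph{Step 4. The null hypothesis.}
By (ii), $F(\omega)-F(\omega')\preceq C\delta\,Q^\top\mathbf CQ$ for $\omega\in I_1$ and $\omega'\in I_2$. We have $Q^\top\mathbf CQ\preceq C\Sigma$ and $I\preceq C\Sigma$. By (\ref{eig}), there is therefore a subspace of codimension $r$ on which
\[
Q^\top\mathbf CQ\preceq C\min\{1,M(r+1)^{-a}\}\Sigma=C\kappa\Sigma .
\]
Choose $\mathcal V$ inside it, with $r'=2r$. Then $E[\mathcal S_1'-\mathcal S_2']\preceq C\delta\kappa I$. By (\ref{interlace}), Weyl's inequality and Step 3,
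\[
\mathcal T\le\sum_{j=1}^{p-3r}e_j'\le Cp\kappa\delta+Cp\kappa\Delta\le K_3\,p\kappa\Delta .
\]
This fixes $K_3$.

\medskip\noindent\emph{Step 5. The alternative.}
Let $\omega\in I_1$ and $\omega'\in I_2$. If $\alpha_0/\Delta$ is large, then for every $n$,
\[
f_n(\omega')/f_n(\omega)\le(2/3)^{\alpha_0}e^{C\delta}\le1-c\alpha_0 .
\]
Hence $F(\omega)-F(\omega')\succeq c\alpha_0F_X(\omega_0)$. By (\ref{signal}), $F_X(\omega_0)\succeq c\kappa I$, and so $F_X(\omega_0)\succeq c\kappa\Sigma$.

Choose $\mathcal V$ with $r'=r$. Then $E[\mathcal S_1'-\mathcal S_2']\succeq c\alpha_0\kappa I$. By (\ref{interlace}), Weyl's inequality and Step 3,
\[
\mathcal T\ge\sum_{j=2r+1}^{p-r}e_j'\ge c(p-3r)\kappa\alpha_0-Cp\kappa\Delta .
\]
Since $p\ge8r$, this exceeds $K_3\,p\kappa\Delta$ when $\alpha_0/\Delta$ is large enough. Each error probability is thus at most $\eta/2$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor1}}

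By (\ref{rate2}), $\Delta^{(2\beta+1)/\beta}\asymp T^{h(\varrho)}$, where
\[
h(\varrho)=2\varrho+(2a-1)\max(\varrho,\gamma/a)-1-2\gamma .
\]
The function $h$ is increasing. Since $\gamma<a$, it vanishes at $(1+2\gamma)/(2a+1)$.

If $\varrho<\varrho_c$, then $\Delta\to0$ and $r/M\to0$, so Theorem \ref{th2}(b) applies for every $\eta$ and all large $T$. If $\varrho>\varrho_c$, then either $r\ge M$, or $\Delta$ grows like a positive power of $T$. In both cases Theorem \ref{th2}(a) applies for every $\eta$ and all large $T$. \hfill$\Box$

\end{document}
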